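# Stabilizing Unstable Modes with the Action Decoder of a JEPA World Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Controlling an unstable system from a learned representation usually takes two stages: learn a latent model, then design a controller for it. Toso et al. (2026) train the representation with an endpoint inverse dynamics decoder, which reconstructs $H$ actions from the first and last latent states. We ask whether this decoder is itself a stabilizing controller when its second argument is set to the goal. For linear systems with process noise, the answer is given by two sharp thresholds. First, at long horizons the training loss certifies stability. With $r$ unstable modes whose growth per step tends to one, the admissible excess loss tends to exactly $r\sin^2(\pi/4r)$. Second, refitting the decoder on its own rollouts overcomes noise of any size. It reaches a stabilizing gain on every controllable latent system of dimension $d$ if and only if $H\ge d$, using no predictor, cost function or initial stabilizing controller. With one input, the gains converge to the deadbeat gain. We also give finite-sample guarantees and a long-horizon bound on the number of refits that is tight up to a constant.

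## 1 Introduction

A balancing robot falls unless its controller keeps correcting it. When the controller acts on a learned representation, the representation must retain the unstable modes, and a stabilizing feedback law must be found in its coordinates.

Toso et al. (2026) address the first requirement for joint-embedding predictive architectures (JEPAs). Their endpoint inverse dynamics (EP-IDM) loss trains a decoder $D$ to reconstruct $a_0,\dots,a_{H-1}$ from the latent states $z_0$ and $z_H$. For the second requirement they linearize the learned predictor or plan through it, and the decoder plays no further part.

Yet the decoder has been trained to say which actions lead from one latent state to another. Given the encoded equilibrium $z_{\rm g}$, its first output defines the feedback law
$$a_t=[D(z_t,z_{\rm g})]_0.\tag{1}$$
*Does this law stabilize the system?*

The obstacle is noise. A training window that ends at the goal was helped there by the disturbances. The decoder therefore leaves part of the correction to luck, and an unstable mode can outgrow the rest. Our contributions are as follows.

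- **A sharp loss certificate.** At long horizons, (1) is stabilizing whenever the excess EP-IDM loss satisfies an explicit inequality. The limiting threshold $r\sin^2(\pi/4r)$ is optimal for every $r$, so no dimension-free tolerance exists (Theorem 1).
- **A sharp horizon for refitting.** Alternating between running (1) and refitting the decoder reaches a stabilizing gain, at any noise level and from any initial gain, when $H\ge d$. For every $H<d$ it can stay unstable forever (Theorem 2).
- **Convergence and rate.** With one input the gains converge to the deadbeat gain (Theorem 3). At long horizons, the expected number of refits from zero gain is at most $2H$ times the stationary feedback power of a reference stabilizing controller (Theorem 4).

## 2 Related Work

Our question connects inverse dynamics, learning from hindsight, and learning to stabilize.

**Inverse dynamics in world models.** Mhammedi et al. (2020) regress actions on observations to decode the state of an open-loop stable linear system. Our Lemma 1 is a Gaussian computation of the same kind. Ivashkov et al. (2026) and Toso et al. (2026) use action reconstruction to shape a JEPA encoder. Paster et al. (2021) and Nguyen et al. (2026) use goal-conditioned inverse models for control, with strong empirical results. We know of no earlier stability theorem for such a decoder on a noisy unstable system.

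**Learning from hindsight.** Refitting on one's own outcomes is the idea of goal-conditioned supervised learning (Ghosh et al., 2021). Its bias under noise is well known (Paster et al., 2022). Štrupl et al. (2025) prove convergence and near-optimality results for finite environments that are deterministic or nearly so. Their policies depend on the remaining time and are judged at the end of an episode. We allow noise of any size and study the stability of one time-invariant gain that runs forever.

**Latent feedback stabilization.** Lutkus et al. (2026) prove that long-horizon state reconstruction, followed by $H_\infty$ design on the learned model, stabilizes a noise-free linear system. Model-free methods solve a sequence of discounted quadratic control problems (Perdomo et al., 2021; Toso et al., 2025). Our procedure uses only the action regression. Without noise, (1) reduces to the classical minimum-energy gain of Kleinman (1974), so our new results concern the noisy case.

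## 3 Setup

**System and encoder.** The physical system is $x_{t+1}=A_xx_t+B_xa_t+w^x_t$, with i.i.d. centered Gaussian noise and equilibrium $0$. The encoder is frozen, and the centered latent state is $z_t=Fx_t\in\mathbb R^d$, so $z_{\rm g}=0$. Actions lie in $\mathbb R^m$.

**Assumption 1.** The matrix $F$ has full row rank, $FA_x=AF$ for some $A$, the pair $(A_x,F)$ is detectable, and $W=\operatorname{Cov}(Fw^x_t)\succ0$.

This assumption holds throughout. It says that the encoder admits an exact linear predictor of the mean and has kept the unstable modes. It allows $F=I$, and it allows an encoder that keeps only the unstable and marginal modes. With $B=FB_x$,
$$z_{t+1}=Az_t+Ba_t+w_t,\qquad w_t\sim\mathcal N(0,W).$$
Write $A_K=A+BK$, and call $K$ *stabilizing* if the spectral radius satisfies $\rho(A_K)<1$. Such a gain stabilizes the physical system. Indeed, the remaining closed-loop eigenvalues are those of $A_x$ on $\ker F$, which are stable by detectability (see also Lutkus et al., 2026, Proposition 3.4).

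**Data and objective.** A window under gain $K$ starts from $z_0\sim\mathcal N(0,\Sigma_0)$, where $\Sigma_0\succ0$. It applies $a_t=Kz_t+e_t$ with independent exploration $e_t\sim\mathcal N(0,I_m)$. The EP-IDM loss is
$$\mathcal L(D)=\frac1H\sum_{t=0}^{H-1}\mathbb E\,\big|[D(z_0,z_H)]_t-a_t\big|^2,$$
where $|\cdot|$ is the Euclidean norm. We fit a linear decoder by least squares on $N$ independent windows. The value $N=\infty$ means that we minimize $\mathcal L$ itself.

**Nonlinear latent coordinates.** The population minimizer is a conditional expectation, so it does not depend on coordinates. Suppose that the encoder outputs $\varphi(Fx)$, where $\varphi$ is any homeomorphism onto its image, and that $D$ ranges over continuous functions. Then (1) is the same function of $x$, and every result for $N=\infty$ still holds. In particular, the encoder need not be differentiable at the equilibrium.

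## 4 One Fit Does Not Guarantee Stabilization

We first compute the feedback law, and then determine how much excess loss it tolerates.

### 4.1 The Decoder as a Controller

Let $M=BB^\top+W$. For a gain $K$ and $h\ge1$, define
$$S_h=\sum_{t<h}A_K^tM(A_K^t)^\top,\qquad P_h=(A_K^h)^\top S_h^{-1}A_K^h,\qquad R=(A_K^{H-1})^\top S_H^{-1}A_K^{H-1}.$$

**Lemma 1.** *For $N=\infty$, the law (1) is $a_t=K^+z_t$, where*
$$K^+=K-B^\top RA_K.\tag{2}$$
*For $K=0$, the minimal loss satisfies $H\min\mathcal L=mH-d+\delta_H$, where*
$$\delta_H=\operatorname{tr}\Big(S_H^{-1}\sum_{t<H}A^tW(A^t)^\top\Big).$$

*Proof.* The Gaussian vector $z_H-A_K^Hz_0$ is independent of $z_0$. Its covariance is $S_H$, and its cross-covariance with $e_t$ is $A_K^{H-1-t}B$. Hence
$$\mathbb E[e_t\mid z_0,z_H]=(A_K^{H-1-t}B)^\top S_H^{-1}(z_H-A_K^Hz_0).$$
Taking $t=0$ and $z_H=0$ gives (2). For $K=0$, the explained variances sum to $\operatorname{tr}\big(S_H^{-1}\sum_tA^tBB^\top(A^t)^\top\big)=d-\delta_H$. ∎

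We call $\delta_H$ the *excess loss*. It can be read from the population training loss without knowing the system.

**Scalar example.** Let $d=m=1$, $\theta=B^2/M$ and $\lambda=A_K\ne0$. The new closed-loop eigenvalue is
$$\lambda^+=\lambda\Big(1-\frac{\theta}{\sum_{t<H}\lambda^{-2t}}\Big).\tag{3}$$
For $A=2$, $B=W=1$ and $K=0$, we get $\lambda^+\ge1$ at every horizon. The decoder fails even with a perfect encoder and unlimited data.

### 4.2 A Sharp Certificate from the Training Loss

Take $K=0$ and $N=\infty$. Suppose that $A$ has no eigenvalue on the unit circle. Let $r\ge1$ be the number of unstable eigenvalues, counted with multiplicity, and let $\mu$ be the product of their moduli.

**Theorem 1.** *The limit $\delta=\lim_{H\to\infty}\delta_H$ exists.*

*(a) If $\delta<1/2$ and*
$$2r\arcsin\sqrt{\delta/r}+\arctan\sqrt{\delta(\mu^2-1)}<\frac\pi2,\tag{4}$$
*then $K^+$ is stabilizing for all sufficiently large $H$.*

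*(b) Let $r\ge1$, $\mu_0>1$ and $\delta_0>r\sin^2\frac{\pi}{4r}$. There is a controllable single-input system with $d=r$, $\mu<\mu_0$ and $\delta<\delta_0$ for which $\rho(A+BK^+)>1$ for all sufficiently large $H$.*

The proof is in Appendix A.2. As $\mu\to1$, which is the regime of fast sampling, condition (4) becomes
$$\delta<r\sin^2\frac\pi{4r}.$$
The first three thresholds are approximately $0.5$, $0.293$ and $0.201$, and they decay as $\pi^2/(16r)$. Part (b) shows that none can be raised. Thus an arbitrarily small excess loss is compatible with instability when there are many unstable modes.

Dependence on $\mu$ is also unavoidable. In the scalar example $\delta=1-\theta$, and the limiting gain is stabilizing exactly when $\delta<1/(1+\mu)$.

## 5 Stabilizing Through Refitting

We now repeat the fit. Starting from any $K_0$, we collect fresh windows under $K_k$, refit the decoder, and let $K_{k+1}$ be the gain of (1). For $N=\infty$ this is $K_{k+1}=K_k^+$. For $0<\varrho\le1$, let
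$$T_\varrho=\min\{k:\rho(A+BK_k)<\varrho\}.$$

### 5.1 A Comparison with Every Controller

The following inequality compares one refit with an arbitrary reference gain, which the procedure never sees.

**Lemma 2.** *Let $M\preceq\omega W$. For all gains $K,K_*$ and all $z$, with $A_*=A+BK_*$,*
$$|(K^+-K_*)z|^2\le|(K-K_*)z|^2-z^\top P_Hz+(A_*z)^\top Q(A_*z).\tag{5}$$
*Here one may take $Q=\omega R$ or, if $H\ge2$, $Q=P_{H-1}$.*

*Proof.* Consider the sequences $u=(e_t,v_t)_{t<H}$ that steer $z$ to zero:
$$A_K^Hz+\sum_{t<H}A_K^{H-1-t}(Be_t+W^{1/2}v_t)=0.$$
The minimum-norm solution $u^\circ$ has $|u^\circ|^2=z^\top P_Hz$ and $e_0^\circ=(K^+-K)z$.

Build another solution $u$ with $e_0=(K_*-K)z$. Its other entries must cancel $A_K^{H-1}A_*z$. Using only the entries with $t\ge1$ costs $(A_*z)^\top P_{H-1}(A_*z)$. Using only the $v_t$ costs at most $\omega(A_*z)^\top R(A_*z)$, because their Gramian is at least $S_H/\omega$.

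In either case $u-u^\circ$ is orthogonal to $u^\circ$. Therefore
$$|(K_*-K^+)z|^2\le|u-u^\circ|^2=|u|^2-|u^\circ|^2,$$
which is (5). ∎

We use (5) as in the perceptron proof (Novikoff, 1962): each unsuccessful round reduces the distance to a successful gain by a fixed amount. The difficulty is to control the last term uniformly over all $K$.

### 5.2 Necessary and Sufficient Horizon

**Theorem 2.** *(a) Suppose that $(A,B)$ is controllable and $H\ge d$. For each $\varrho\in(0,1]$ there are constants $C$ and $N_0$, independent of $K_0$, such that for all $N_0\le N\le\infty$,*
$$\mathbb E\,T_\varrho\le C(1+\|K_0\|^2).$$

*(b) If moreover $H>d$ and $N=\infty$, the rounds with $\rho(A+BK_k)\ge\varrho$ have asymptotic density zero.*

*(c) For every $1\le H<d$, there is a controllable system with $\rho(A)=2$ for which $K=0$ is a fixed point of (2).*

The proof is in Appendix A.3. The size of $W$ affects only the constants. If the encoder keeps only the unstable modes of a stabilizable system, a horizon equal to the number of those modes suffices.

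The exact-reconstruction theorem of Toso et al. (2026) requires $mH\le d$. Theorem 2 shows that the decoder becomes a dependable controller in the opposite range, $H\ge d$.

For one input we can identify the limit. Recall that a gain is *deadbeat* if $A_K$ is nilpotent.

**Theorem 3.** *Suppose that $m=1$, $(A,B)$ is controllable, $H\ge d$ and $N=\infty$. From every $K_0$, the gains $K_k$ converge to the unique deadbeat gain.*

The proof is in Appendix A.4. The limit does not depend on $W$, so the bias of Section 4 disappears entirely.

Theorem 3 also applies to several inputs if exploration is confined to one direction $v$. The iteration is then the single-input iteration for $(A+BK_0,Bv)$. This pair is controllable for some $(K_0,v)$ by the lemma of Heymann (1968), and hence for almost every $(K_0,v)$.

### 5.3 The Number of Refits

At longer horizons the constants become explicit, and stabilizability is enough. Fix any stabilizing $K_*$. Let $\Sigma_*=A_*\Sigma_*A_*^\top+M$ be its stationary covariance under exploration, and set
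$$\tau=\operatorname{tr}(M^{-1}\Sigma_*),\qquad \mathcal E=\operatorname{tr}\big((K_0-K_*)\Sigma_*(K_0-K_*)^\top\big).$$
For $K_0=0$, the quantity $\mathcal E$ is the stationary feedback power $\mathbb E|K_*z|^2$.

**Theorem 4.** *If $H\ge400d^4\tau$ and $N\ge2d+1+4m\big(\tau+H\operatorname{tr}(\Sigma_0^{-1}\Sigma_*)\big)$, then*
$$\mathbb E\,T_1\le2H\mathcal E.$$
*For every $H\ge800$, there are scalar systems satisfying these hypotheses with $N=\infty$, arbitrarily large $\mathcal E$, and $T_1\ge H\mathcal E/2400$.*

The proof is in Appendix A.5. Measuring progress in the stationary distribution of a reference policy is familiar from natural policy gradient analyses (Agarwal et al., 2021). The states within a window can grow exponentially in $H$, but the required number of windows per round grows only linearly.

## 6 Conclusion and Future Work

The EP-IDM decoder can serve as the stabilizing controller of a linear world model. After one fit, its loss certifies stability up to a sharp threshold. With refitting, a horizon equal to the latent dimension overcomes noise of any size.

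Our results are theoretical. They assume linear dynamics, an encoder satisfying Assumption 1, and the ability to reset the system between windows. Theorem 1 is asymptotic in $H$, and we do not know the sharp finite-horizon threshold. With several inputs explored at once, we have not proved that every sufficiently late gain is stabilizing. Training the encoder during refitting and treating nonlinear dynamics are natural next steps.

## A Appendix

Appendix A.1 contains the supporting lemmas. Appendices A.2–A.5 prove the four theorems in order.

**Notation.** For nonzero complex vectors, $\angle(u,v)=\arccos\big(\operatorname{Re}u^*v/(|u||v|)\big)$. This angle satisfies the triangle inequality. Standard basis vectors are written $\mathbf e_k$.

Fitting commutes with invertible linear changes of latent coordinates. In Lemmas 4–6 and in the positive parts of Theorems 2–4, we choose coordinates with $M=I$. Then $R\preceq I$ and
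$$z^*P_hz=\min\Big\{\sum_{t<h}|u_t|^2:\ A_K^hz+\sum_{t<h}A_K^tu_t=0\Big\}.\tag{6}$$
Take $z$ to be a unit left eigenvector of $A_K$ with eigenvalue $\lambda$. Multiplying the constraint by $z^*$ gives $|\lambda|^H\le\sum_{t<H}|\lambda|^t|u_t|$. By Cauchy–Schwarz,
$$g(K):=\operatorname{tr}P_H\ \ge\ \gamma(\varrho):=\Big(\sum_{t=1}^H\varrho^{-2t}\Big)^{-1}\quad\text{whenever }\rho(A_K)\ge\varrho>0.\tag{7}$$

Given $K_*$ and $\Sigma\succeq0$, let $\Psi(K)=\operatorname{tr}\big((K-K_*)\Sigma(K-K_*)^\top\big)$. Averaging (5) over $z$ with covariance $\Sigma$ gives
$$\Psi(K^+)\le\Psi(K)-\operatorname{tr}(\Sigma P_H)+\operatorname{tr}(A_*\Sigma A_*^\top Q).\tag{8}$$

### A.1 Supporting Lemmas

The first lemma is a spherical version of the balanced truncation bound of Enns (1984) and Glover (1984). It uses the same idea of removing one state at a time.

**Lemma 3.** *Let $V\in\mathbb C^{r\times r}$ have $\rho(V)<1$, let $b\in\mathbb C^r$, and suppose that $\begin{pmatrix}V&b\\C&\phi_0\end{pmatrix}$ has orthonormal columns. Suppose that $X=\sum_{t\ge0}V^tbb^*(V^t)^*$ has eigenvalues $\sigma_1^2,\dots,\sigma_r^2$, with $0\le\sigma_k\le1$. Set $\phi(\zeta)=\phi_0+\zeta C(I-\zeta V)^{-1}b$. For $|\zeta|=|\zeta'|=1$,*
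$$|\phi(\zeta)|=1,\qquad\angle(\phi(\zeta),\phi(\zeta'))\le2\sum_k\arcsin\sigma_k.$$

*Proof.* Put $x=\zeta(I-\zeta V)^{-1}b$. The block matrix maps $(x,1)$ to $(x/\zeta,\phi(\zeta))$, so $|\phi(\zeta)|=1$.

After multiplying $V$ and $b$ by a unit scalar and changing basis unitarily, we may assume that $\zeta'=-1$ and $X=\operatorname{diag}(\sigma_k^2)$. For $\zeta\ne-1$, set $u=\phi(-1)$ and
$$Z=\tfrac{1-\zeta}{1+\zeta}I+(I-V)(I+V)^{-1},\qquad\hat C=\sqrt2\,C(I+V)^{-1},\qquad\hat b=\sqrt2\,(I+V)^{-1}b.$$
The scalar $(1-\zeta)/(1+\zeta)$ is imaginary. Substituting $C^*C=I-V^*V$, $C^*\phi_0=-V^*b$ and $bb^*=X-VXV^*$ gives
$$Z+Z^*=\hat C^*\hat C,\qquad ZX+XZ^*=\hat b\hat b^*,\qquad\hat b=-\hat C^*u,\qquad\phi(\zeta)=u+\hat CZ^{-1}\hat b.$$

Let $Z_k,C_k,b_k$ be the restrictions of $Z,\hat C,\hat b$ to the first $k$ state coordinates. Since $X$ is diagonal, the first three identities hold for these restrictions. By continuity in $\zeta$, we may assume that every $Z_k$ is invertible.

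The first identity makes $I-C_kZ_k^{-1}C_k^*$ unitary. Hence $u_k=u+C_kZ_k^{-1}b_k$ is a unit vector, with $u_0=\phi(-1)$ and $u_r=\phi(\zeta)$.

Put $p=Z_k^{-1}\mathbf e_k$, $q^*=\mathbf e_k^*Z_k^{-1}$ and $c=\mathbf e_k^*Z_k^{-1}\mathbf e_k\ne0$. Block inversion gives
$$Z_k^{-1}-(Z_{k-1}^{-1}\oplus0)=pq^*/c.$$
The first two identities give $|C_kp|^2=2\operatorname{Re}c$ and $|q^*b_k|^2=2\sigma_k^2\operatorname{Re}c$. Thus $|u_k-u_{k-1}|\le2\sigma_k$, so $\angle(u_k,u_{k-1})\le2\arcsin\sigma_k$. Sum over $k$. ∎

The next two lemmas bound the two choices of $Q$ in (5). Neither bound depends on $\|A_K\|$.

**Lemma 4.** *Let $H\ge d$, $\varrho\in(0,1]$ and $\varepsilon>0$. There is $C(\varepsilon)$, depending only on $d,\varrho,\varepsilon$, such that*
$$R\preceq C(\varepsilon)P_H+\varepsilon I$$
*whenever $\rho(A_K)\ge\varrho$. If $H>d$, this holds for every $K$.*

*Proof.* Write $A$ for $A_K$. Let $\|y\|_S=(y^\top S_H^{-1}y)^{1/2}$, which is the least norm of a sequence $(u_t)$ with $y=\sum_{t<H}A^tu_t$. Scale the characteristic polynomial of $A$ to $\sum_{j=0}^dc_j\lambda^j$ with $\sum_j|c_j|=1$. Put $\ell=\min(d,H-1)$.

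For $s\le\ell$, let $G_s=\sum_{j>s}c_jA^{j-s-1}$. By the Cayley–Hamilton theorem,
$$G_sA^t=\sum_{j>s}c_jA^{t+j-s-1}\quad(t\le s),\qquad G_sA^t=-\sum_{j\le s}c_jA^{t+j-s-1}\quad(t>s).$$
For $t\le H$, every exponent on the right lies in $[0,H-1]$. Apply these identities to $y=\sum_{t<H}A^tu_t$ and group the terms by $j$. Within each group the exponents are distinct, so $\|G_sy\|_S\le\sum_j|c_j|\,\|y\|_S=\|y\|_S$. The identity for $t=H$ now gives
$$|c_s|\,\|A^{H-1}z\|_S\le\|A^Hz\|_S+\sum_{j<s}|c_j|\,|z|.\tag{9}$$

We claim that $\sum_{j\le\ell}|c_j|\ge\varrho^d/2$. If $H>d$, the sum is $1$. If $H=d$, a root of modulus at least $\varrho$ gives $\sum_{j<d}|c_j|\ge\varrho^d|c_d|$, and the claim follows.

Given $0<\eta\le1/2$, choose $s\le\ell$ to maximize $|c_s|\eta^s$. Then $\sum_{j<s}|c_j|\le2\eta|c_s|$ and $|c_s|\ge(\eta\varrho)^d/(2d+2)$. Dividing (9) by $|c_s|$ and squaring gives
$$R\preceq8(d+1)^2(\eta\varrho)^{-2d}P_H+8\eta^2I.$$
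Choose $\eta$ with $8\eta^2\le\varepsilon$. ∎

We need the following result of Halász (1983), also stated in Totik (2012, §1): *for every integer $q\ge1$, there is a monic polynomial of degree $q$ that vanishes at $1$ and has modulus at most $e^{2/q}$ on the unit circle.* Reversing its coefficients gives a polynomial $\psi$ of degree at most $q$ with $\psi(0)=1$, $\psi(1)=0$ and $|\psi|\le e^{2/q}$ on the closed unit disk.

**Lemma 5.** *Let $q\ge1$ be an integer, $H\ge2dq+1$ and $\beta=e^{4d/q}-1$. For every $K$,*
$$P_{H-1}\preceq P_H+\beta^2(I+P_H).$$

*Proof.* Write $A$ for $A_K$. By continuity we may assume that $A$ is invertible. Let $\mathcal U[i,j]$ be the space of complex sequences $U=(u_t)$ supported in $[i,j]$ with $\sum_tA^tu_t=0$, under the $\ell^2$ norm. This condition is invariant under shifts. By (6), $z^*(I+P_h)z$ is the least value of $|U|^2$ over $U\in\mathcal U[0,h]$ with $u_h=z$.

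*Step 1: shortening a sequence.* Let $U\in\mathcal U[0,h]$ with $h\ge1$ and $u_h=z$. We construct $U'\in\mathcal U[h-dq,h]$ with $u'_h=z$ and $|U'|^2\le(1+\beta)|U|^2$.

Let $\Gamma=(I+P_h)^{-1}A$. By (6), $z^*P_{h+1}z=\min_y\{|y-Az|^2+y^*P_hy\}$, and the minimizer is $y=\Gamma z$. Also $P_{h+1}\preceq P_h$. Hence
$$(\Gamma-A)^*(\Gamma-A)+\Gamma^*P_h\Gamma\preceq P_h.$$
Since $P_h\succ0$, the eigenvalues $\nu_i$ of $\Gamma$ satisfy $0<|\nu_i|\le1$. By telescoping, the squared norms of the coefficients of
$$f(\zeta)=(I-\zeta A)(I-\zeta\Gamma)^{-1}z=z+\sum_{t\ge0}\zeta^{t+1}(\Gamma-A)\Gamma^tz$$
sum to at most $z^*(I+P_h)z\le|U|^2$.

The polynomial $p(\zeta)=\prod_i\psi(\nu_i\zeta)$ is divisible by $\det(I-\zeta\Gamma)$. Therefore $pf=(I-\zeta A)\xi(\zeta)$ for a vector polynomial $\xi$ of degree less than $dq$. The coefficients $b_t$ of $pf$ thus satisfy $b_0=z$ and $\sum_tA^{-t}b_t=0$. Set $u'_{h-t}=b_t$. The norm bound follows from Parseval's identity and $|p|^2\le1+\beta$.

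Reversing time and replacing $A$ by $A^{-1}$ gives the mirror statement. It keeps $u_0$ and shortens the support to $[0,dq]$.

*Step 2: shortening from both ends.* Let $U\in\mathcal U[0,H]$ have least norm subject to $u_H=z$. Let $Y\in\mathcal U[0,H-1]$ have least norm subject to $y_0=u_0$. Then $U\perp\mathcal U[0,H-1]$ and $Y\perp\mathcal U[1,H-1]$. Since $U-Y\in\mathcal U[1,H]$ ends in $z$,
$$z^*(I+P_{H-1})z\le|U|^2+|Y|^2.$$

Shorten $U$ to $U'\in\mathcal U[H-dq,H]$ and $Y$ to $Y'\in\mathcal U[0,dq]$. By orthogonality, $|U'-U|^2\le\beta|U|^2$ and $|Y'-Y|^2\le\beta|Y|^2$.

The supports of $U'$ and $Y'$ are disjoint, and $U\perp Y'$. Moreover, $U'-U+Y\in\mathcal U[1,H-1]$ is orthogonal to $Y$. These three facts give
$$|Y|^2=\langle U'-U,\,Y'-Y\rangle\le\beta|U||Y|.$$
So $|Y|^2\le\beta^2|U|^2$, and $|U|^2=z^*(I+P_H)z$. ∎

**Lemma 6.** *Let $\Sigma\succ0$, and suppose that $\Psi(K^+)\le\Psi(K)-\frac34g(K)$ whenever $\rho(A_K)\ge\varrho$. If*
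$$N\ge2d+1+4m\big(\operatorname{tr}\Sigma+\operatorname{tr}(\Sigma_0^{-1}\Sigma)/\gamma(\varrho)\big),$$
*then $\mathbb E\,T_\varrho\le2\Psi(K_0)/\gamma(\varrho)$.*

*Proof.* The regressor $(z_0,z_H)$ is Gaussian in $\mathbb R^{2d}$. From its joint density, the upper-left block of its inverse covariance is $\Sigma_0^{-1}+P_H$. The regression residual of $a_0$ is independent of the regressor and has covariance at most $I_m$.

The fitted gain $\hat K$ is therefore unbiased for $K^+$. The mean of the inverse Wishart distribution gives
$$\mathbb E\,\Psi(\hat K)\le\Psi(K^+)+\frac{m\operatorname{tr}\big(\Sigma(\Sigma_0^{-1}+P_H)\big)}{N-2d-1}.$$
When $\rho(A_K)\ge\varrho$, the last term is at most $g(K)/4$ by (7). For $N=\infty$ it is absent. Writing $T=T_\varrho$, we obtain
$$\mathbb E\,\Psi(K_{(k+1)\wedge T})\le\mathbb E\,\Psi(K_{k\wedge T})-\tfrac12\gamma(\varrho)\,\mathbb P(T>k).$$
Sum over $k$. ∎

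### A.2 Proof of Theorem 1

**Reduction to the unstable block.** Choose coordinates with $A=A_u\oplus A_s$, and let $\Lambda_H=A_u^{1-H}\oplus I$. Then $\Lambda_HA^{H-1}\to I\oplus0$.

The off-diagonal block of $\Lambda_HS_H\Lambda_H^\top$ is $\sum_{t<H}A_u^{t+1-H}M_{us}(A_s^t)^\top$, which tends to zero. The diagonal blocks have positive definite limits, and the unstable one is
$$S=\sum_{t\ge0}A_u^{-t}M_{uu}(A_u^{-t})^\top.$$
The same holds with $W$ in place of $M$. Let $X$ be the corresponding unstable limit.

It follows that $\delta$ exists, that $\delta\ge\operatorname{tr}(S^{-1}X)$ with equality if $d=r$, and that $K^+\to[-B_u^\top S^{-1}A_u\ \ 0]$. The limiting closed loop is block triangular, with diagonal blocks $A_s$ and
$$A_\infty=(I-B_uB_u^\top S^{-1})A_u.$$

**Part (a).** It suffices to prove $\rho(A_\infty)<1$. Drop the subscript $u$ and choose coordinates with $S=I$. Put $V=A^{-1}$, $G=W^{1/2}$ and $L=[B\ \ G]$. Then
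$$VV^\top+LL^\top=I,\qquad X-VXV^\top=W,\qquad\operatorname{tr}X\le\delta.$$
The matrix $A_\infty=(VV^\top+W)A$ is similar to $V^\top+AW$, whose transpose is $V+GG^\top A^\top$. By the matrix determinant lemma, it suffices to show that
$$\Omega(\zeta)=I-\zeta G^\top A^\top(I-\zeta V)^{-1}G$$
is invertible for $|\zeta|\le1$. We prove that $\operatorname{Re}v^*\Omega(\zeta)v>0$ for every complex unit vector $v$. This function is harmonic, so we may take $|\zeta|=1$.

Complete $[V\ \ L]$ to an orthogonal matrix $\begin{pmatrix}V&L\\C&J\end{pmatrix}$. Orthogonality gives $C=-JL^\top A^\top$ and $J^\top J=I-L^\top L$. The latter matrix has inverse $I+L^\top A^\top AL$. Let $\hat v=(0,v)$, and define
$$\phi(\zeta)=J\hat v+\zeta C(I-\zeta V)^{-1}Gv,\qquad y=J^{-\top}\hat v.$$
Then $v^*\Omega(\zeta)v=y^*\phi(\zeta)$. We bound the angle between $y$ and $\phi(\zeta)$ by passing through $\phi(0)$.

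Apply Lemma 3 with $b=Gv$. Since $bb^*\preceq W$, we have $\sum_k\sigma_k^2\le\delta<1/2$. The function $t\mapsto\arcsin\sqrt t$ is concave on $[0,1/2]$. Any two boundary values of $\phi$ are therefore within angle
$$\alpha=2r\arcsin\sqrt{\delta/r}<\pi/2.$$
The vector $\phi(0)$ is the average of these unit vectors. Hence $|\phi(0)|\le1$ and $\operatorname{Re}\phi(\zeta)^*\phi(0)\ge\cos\alpha$, which gives $\angle(\phi(\zeta),\phi(0))\le\alpha$.

The singular values of $A$ are at least $1$ and have product $\mu$, so $\|A\|\le\mu$. Thus
$$|y|^2-1=|AGv|^2\le\operatorname{tr}(AWA^\top)=\operatorname{tr}\big(X(A^\top A-I)\big)\le\delta(\mu^2-1).$$
Since $y^*\phi(0)=1$, it follows that $\angle(\phi(0),y)\le\arctan\sqrt{\delta(\mu^2-1)}$. Condition (4) now gives $\angle(\phi(\zeta),y)<\pi/2$, as required.

**Part (b).** We place $r$ modes on widely separated time scales so that their small effects add. Choose $\vartheta\in(\frac\pi{4r},\frac\pi{2r})$ with $r\sin^2\vartheta<\min(\delta_0,1)$. For a large number $p$, set
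$$v_k=(\cos\vartheta,(-1)^k\sin\vartheta)^\top,\qquad l_k=\sqrt{2p^k}\,v_k,\qquad k=1,\dots,r.$$
Let $L=[b\ \ c]\in\mathbb R^{r\times2}$ have rows $l_k^\top$. Let $Z$ be lower triangular, with $Z_{kk}=p^k$ and $Z_{kj}=l_k^\top l_j$ for $j<k$. Then $Z+Z^\top=LL^\top$.

Let $X$ solve $ZX+XZ^\top=cc^\top$. The matrices $X$ and $I-X$ are the continuous-time controllability Gramians of $(-Z,c)$ and $(-Z,b)$, so $0\preceq X\preceq I$. The $k$th diagonal entry of the equation gives
$$X_{kk}=\sin^2\vartheta-p^{-k}\sum_{j<k}Z_{kj}X_{jk}=\sin^2\vartheta+O(p^{-1/2}).$$
Fix $p$ with $\operatorname{tr}X<\min(\delta_0,1)$. Then $I-X\succ0$, so $(Z,b)$ is controllable.

For $y\in\mathbb R^2$, let $x=Z^{-1}Ly$ and $y_k=y-\sum_{j\le k}l_jx_j$. Row $k$ of $Zx=Ly$ says that $p^kx_k=l_k^\top y_{k-1}$. Hence $y_k=(I-2v_kv_k^\top)y_{k-1}$.

So $I-L^\top Z^{-1}L$ is a product of $r$ reflections, in lines at alternating angles $\pm\vartheta$ from the second axis. This product turns the second basis vector through an angle of size $2r\vartheta$. Therefore
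$$\frac{\det(Z-cc^\top)}{\det Z}=1-c^\top Z^{-1}c=\cos2r\vartheta<0.$$
It follows that $Z-bb^\top=-(Z-cc^\top)^\top$ has a positive eigenvalue.

Finally, take $A=I+hZ$, $B=\sqrt h\,b$ and $W=h\,cc^\top+h^2I$. Divide the equation $ASA^\top-S=AMA^\top$ by $h$ and let $h\downarrow0$. This gives $S\to I$, and likewise $\delta\to\operatorname{tr}X$. Also $\mu\to1$ and
$$A_\infty=I+h(Z-bb^\top)+o(h).$$
For small $h$ we have $\mu<\mu_0$, $\delta<\delta_0$ and $\rho(A_\infty)>1$. ∎

### A.3 Proof of Theorem 2

**Parts (a) and (b).** By controllability, choose $K_*$ with $A_*^d=0$. Put $Y_j=A_*^j(A_*^j)^\top$, so $Y_0=I$ and $Y_d=0$.

Fix $\varepsilon>0$ and set $\kappa_0=1$. For $j=0,\dots,d-1$, choose $\varepsilon_j>0$ with $\omega\kappa_j\varepsilon_j\operatorname{tr}Y_{j+1}\le\varepsilon/d$, and set $\kappa_{j+1}=\omega\kappa_jC(\varepsilon_j)$. Whenever Lemma 4 applies,
$$\omega\kappa_j\operatorname{tr}(Y_{j+1}R)\le\kappa_{j+1}\operatorname{tr}(Y_{j+1}P_H)+\varepsilon/d.$$
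Use (8) with $\Sigma=\sum_{j<d}\kappa_jY_j$ and $Q=\omega R$. The sum telescopes to
$$\Psi(K^+)\le\Psi(K)-g(K)+\varepsilon.\tag{10}$$

For (a), take $\varepsilon=\gamma(\varrho)/4$ and apply (7) and Lemma 6. Neither $K_*$ nor $\Sigma$ depends on $K_0$.

For (b), inequality (10) holds in every round. Hence $\limsup_{k\to\infty}k^{-1}\sum_{j<k}g(K_j)\le\varepsilon$. As $\varepsilon$ is arbitrary, these averages tend to zero, and (7) gives the claim.

**Part (c).** First let $d=H+1$, and write $f=\mathbf e_{H+1}$. Define $A\mathbf e_j=\mathbf e_{j+1}$ for $j<H$, $A\mathbf e_H=0$ and $Af=2f$. Set
$$B=\tfrac12\Big(\mathbf e_1+\frac{2^{-H}}{H}f\Big),\qquad M=I+\tfrac12(\mathbf e_Hf^\top+f\mathbf e_H^\top),\qquad W=M-BB^\top.$$
We have $W\succ0$, because $M\succeq I/2$ and $|B|^2\le5/16$. The two blocks of $A$ are controllable and have disjoint spectra, so $(A,B)$ is controllable.

At $K=0$,
$$S_H\mathbf e_H=H\mathbf e_H+\tfrac12f=2H\,A^{H-1}B.$$
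Therefore $K^+=-\mathbf e_H^\top A^H/(2H)=0$.

For $d>H+1$, append independent scalar systems $z_{t+1}=a_t+w_t$, each with its own input. The update is block diagonal and vanishes on these blocks as well. ∎

### A.4 Proof of Theorem 3

Write $\det(\lambda I-A_K)=\lambda^d+c_1\lambda^{d-1}+\dots+c_d$. For a controllable single-input pair, the map $K\mapsto c$ is an affine bijection. Let $K_*$ be the gain with $c=0$.

**The gains are bounded.** Use (8) with $\Sigma=I$ and $Q=\omega R\preceq\omega I$:
$$\Psi(K^+)\le\Psi(K)-g(K)+\omega\|A_*\|_F^2.$$
As $\|K\|\to\infty$ we have $\rho(A_K)\to\infty$, and so $g(K)\to\infty$ by (7). Thus $\Psi$ decreases outside a bounded set and never increases by more than a constant. The sequence $K_k$ is therefore bounded.

**The last nonzero coefficient contracts.** Let $\kappa(K)=1-B^\top RB\in[0,1]$. If $\kappa(K)=1$, then $A_K^{H-1}B=0$, and controllability forces $A_K$ to be nilpotent. So $\kappa<1$ whenever $c\ne0$.

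Suppose that $c_{j+1}=\dots=c_d=0$ and $c_j\neq0$. The generalized kernel $\mathcal N$ of $A_K$ has dimension $d-j\le H-1$, so $R$ vanishes on $\mathcal N$. Hence $A_{K^+}=(I-BB^\top R)A_K$ agrees with $A_K$ on $\mathcal N$. On $\mathbb R^d/\mathcal N$, the determinant is multiplied by $\det(I-BB^\top R)=\kappa(K)$. Therefore
$$c_j(K^+)=\kappa(K)\,c_j(K)\quad\text{if }c_{j+1}=\dots=c_d=0.\tag{11}$$
By continuity, (11) also holds when $c_j=0$.

**All coefficients tend to zero.** We use downward induction on $j$. Suppose that $c_i(K_k)\to0$ for all $i>j$, which is vacuous for $j=d$.

Fix $\varepsilon>0$ and a closed coefficient ball about $0$ containing the orbit. On its compact subset $\{|c_j|\ge\varepsilon\}$, we have $\kappa\le1-\eta$ for some $\eta>0$. The update is uniformly continuous on the ball, so (11) gives
$$|c_j(K_{k+1})|\le\max\{\varepsilon,(1-\eta)|c_j(K_k)|\}+o(1).$$
Hence $\limsup_k|c_j(K_k)|\le\varepsilon$. As $\varepsilon$ is arbitrary, $c_j(K_k)\to0$. The induction gives $K_k\to K_*$. ∎

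### A.5 Proof of Theorem 4

**Upper bound.** Apply Lemma 5 with $q=\lfloor(H-1)/(2d)\rfloor$. Since $\tau\ge1$, we have $q\ge H/(2d)-1\ge0.995\,H/(2d)$. Then $4d/q\le8.05\,d^2/H\le0.021$, so
$$\beta\le\frac{9d^2}H,\qquad\beta^2\tau\le\frac{81}{400H}.$$

Use (8) with $\Sigma=\Sigma_*$ and $Q=P_{H-1}$. Since $A_*\Sigma_*A_*^\top=\Sigma_*-I$ and $\operatorname{tr}\Sigma_*=\tau$,
$$\Psi(K^+)\le\Psi(K)-g(K)+\beta^2\tau\,(1+g(K)).$$
If $\rho(A_K)\ge1$, then $g(K)\ge\gamma(1)=1/H$. The last term is then at most $\frac{81(H+1)}{400H}g(K)\le g(K)/4$. Lemma 6 gives $\mathbb E\,T_1\le2H\mathcal E$.

**Lower bound.** Take the scalar system with $K_0=0$ and $A=\lambda>1$, where $1-\lambda^{-2}=400/H$. Choose $K_*$ with $A_*=1/\lambda$. Then $\tau=H/400$ and
$$\mathcal E=\frac{\lambda^2-1}{\theta}\le\frac{800}{H\theta}.$$

By (3), the closed-loop eigenvalues $\lambda_k$ are positive and decreasing. Hence
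$$\sum_{t<H}\lambda_k^{-2t}\ge\frac{1-\lambda^{-2H}}{1-\lambda^{-2}}\ge\frac H{401},\qquad\text{so}\qquad\lambda_k\ge\lambda\Big(1-\frac{401k\theta}H\Big).$$
Since $1-1/\lambda\ge200/H$, the inequality $\lambda_k<1$ requires
$$k>\frac1{3\theta}\ge\frac{H\mathcal E}{2400}.$$
Letting $\theta\downarrow0$ makes $\mathcal E$ arbitrarily large. ∎
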